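\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\LL}{L\log L}
\newcommand{\pr}{p_{\mathrm r}}
\newcommand{\vr}{v_{\mathrm r}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\title{\bf Density Tracking by Robotic Swarms under Large Estimation Errors: Input-to-State Stability in $L\log L$ and the Growth of the Optimal Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field feedback steers a robotic swarm along a reference density by means of a density estimate, which is never exact.
We study the tracking law of Zheng and Lin for the Fokker--Planck model, on a bounded Lipschitz domain of dimension $m\ge2$ with uniformly bounded data.
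The gain in its known input-to-state stability (ISS) estimate depends on an upper bound for the closed-loop density. We dispense with this bound.
If $\epsilon$ is the relative estimation error, the tracking error is globally ISS in $L\log L$ with respect to $\|\nabla\epsilon/(1+\epsilon)\|_{L^m}$ and $\|\epsilon/(1+\epsilon)\|_{L^2}$, with gain $D\exp(C(1+D^m))$ for disturbances of size $D$.
In the plane these are the original disturbance norms.
For $m\ge3$, $L^m$ can be relaxed to any Lorentz space $L^{m,s}$ with $m\le s<\infty$, and $D^m$ then becomes $D^s$.
Examples with constant coefficients and a uniform reference show that this power of $D$ is optimal, and that neither weak $L^m$ nor $L^q$ with $q<m$ suffices.
They also show that, with these disturbance norms, global ISS fails in every $L^r$ with $r>1$.
In $L^2$ we prove the ISS estimate when the first disturbance is small in $L^m$, or is measured in $L^q$ with $q>m$.
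\end{abstract}

\section{Introduction}
This paper asks how much density estimation error a swarm tracking controller can tolerate.
The question arises in field estimation, where mobile sensors follow a reference density that leads them to poorly explored regions \cite{ZL}.
The controller only has an estimate of the sensors' density, and the gradient of that estimate may be far from the true one.

Eren and A\c{c}{\i}kme\c{s}e \cite{EA} introduced a feedback that makes the density error obey a heat equation.
Zheng, Han and Lin \cite{ZHL} extended it to noisy robots.
Writing the estimate as $\hat p=p(1+\epsilon)$, they identified the disturbances
\begin{equation}\label{eq:u}
u_1=\frac{\nabla\epsilon}{1+\epsilon}=\frac{\nabla\hat p}{\hat p}-\frac{\nabla p}{p},\qquad u_2=\frac{\epsilon}{1+\epsilon},
\end{equation}
and proved local input-to-state stability (ISS) for $u_1$ small in $L^\infty$.
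Zheng and Lin \cite[Theorem 2]{ZL} treated moving references and stated global ISS in $L^2$ with respect to $\|u_1\|_{L^2}$ and $\|u_2\|_{L^2}$.
Their proof uses a constant that bounds $p$ from above, so the resulting gain depends on the trajectory.
The gain obtained in \cite{ZHL2} for a different law is also defined through the trajectory.
Pascual and Mart\'inez \cite{PM} establish ISS of gradient flows in the Wasserstein metric, assuming a bound on the perturbation in a norm weighted by the current density.
Integral ISS of a bilinear Fokker--Planck system is proved in \cite{HJS}.
None of these results decides whether a large and persistent error can make the swarm concentrate.

The difficulty is that $u_1$ acts as a time-varying drift, and $L^\infty_tL^m_x$ is the scaling-critical class of drifts in dimension $m$.
Drifts in $L^\infty_tL^q_x$ with $q>m$ are classical \cite{AS}.
At $q=m\ge3$, R\"ockner and Zhao \cite{RZ} assume smallness, continuity in time, or a condition on the divergence.
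Form-bounded drifts are treated in \cite{KS,Kin} up to a critical magnitude, at which an Orlicz space is needed.
Global ISS calls for estimates that hold at every magnitude and depend on the magnitude alone.

Our contribution has two parts.
First, we keep the law of \cite{ZL} unchanged and prove global ISS in $\LL$ for critical errors of any size, with an explicit gain and no a priori bound on the density (Theorem~\ref{thm:main}).
For planar swarms the disturbance norms are exactly those of \cite{ZL}. For $m\ge3$ we also cover the larger Lorentz spaces $L^{m,s}$, $m\le s<\infty$.
Second, we show that the growth of this gain and the range of $L^r$ norms that stay bounded are optimal, up to the constant in the exponent, and we determine when ISS holds in $L^2$ (Theorems~\ref{thm:L2} and~\ref{thm:sharp}).
With $u_1$ measured in $L^q$ and $u_2$ in $L^2$, the outcome is as follows; the negative entries refer to the examples of Section~\ref{sec:examples}.
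\begin{center}
\begin{tabular}{l|lll}
 & $q<m$ & $q=m$ & $q>m$\\\hline
state in $\LL$ & not locally ISS & ISS & ISS\\
state in $L^2$ & not locally ISS & locally ISS, not ISS & ISS
\end{tabular}
\end{center}
In particular, the density bound cannot be removed from \cite[Theorem 2]{ZL} without changing a norm.

Several ingredients are borrowed.
Truncation at levels goes back to De Giorgi \cite{DG}, and in the plane our Lyapunov functional is a variant of Nash's logarithmic functional \cite{Nash}; see \cite{BOP} for logarithmic estimates with noncoercive drifts.
Splitting an $L^m$ drift along level sets of the solution is an idea from elliptic theory \cite{BM}.
Self-similar drifts were used in \cite{BCCS} to show the optimality of integrability estimates.

Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:problem} derives the error system.
Section~\ref{sec:main} proves the stability results, and Section~\ref{sec:examples} constructs the worst-case errors.

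\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Throughout, $\Omega\subset\mathbb R^m$ is a bounded connected Lipschitz domain, $|A|$ is the measure of $A$, and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$. Suprema of measurable functions are essential suprema. We put
\[
\|f\|_{m,s}^s=s\int_0^\infty z^{s-1}|\{|f|>z\}|^{s/m}dz,\qquad \|f\|_{r,\infty}=\sup_{z>0}z|\{|f|>z\}|^{1/r},
\]
so that $\|f\|_{m,m}=\|f\|_m$. We fix $m$ and $s$ with
\begin{equation}\label{eq:ms}
m=s=2\qquad\text{or}\qquad 3\le m\le s<\infty .
\end{equation}
The space $\LL$ carries the norm \cite[Ch.~4]{BS}
\[
\|f\|_{\LL}=\int_0^{|\Omega|}\Big(\sup_{|E|=z}\int_E|f|\Big)\frac{dz}{z}.
\]
It satisfies $\|f\|_1\le\|f\|_{\LL}\le\frac{r}{r-1}|\Omega|^{1-1/r}\|f\|_r$ for $r>1$, and
\begin{equation}\label{eq:cake}
\|\one_A\|_{\LL}=|A|\Big(1+\log\frac{|\Omega|}{|A|}\Big),\qquad \|f\|_{\LL}=\int_0^\infty\|\one_{\{|f|>z\}}\|_{\LL}\,dz .
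\end{equation}
Unless stated otherwise, positive constants $c,C$ depend only on $\Omega,m,s$ and the bounds in Assumption~\ref{ass} below.

\begin{lemma}\label{lem:tools}
For measurable $A\subset\Omega$ and pairwise disjoint $A_k\subset\Omega$,
\begin{equation}\label{eq:lorentz}
\int_A|f|^2\le C\|f\one_A\|_{m,s}^2|A|^{1-2/m},\qquad \sum_k\|f\one_{A_k}\|_{m,s}^s\le\|f\|_{m,s}^s .
\end{equation}
If $f\in H^1(\Omega)$ and $\mu:=|\{f\ne0\}|\le\frac34|\Omega|$, then
\begin{equation}\label{eq:FK}
\|f\|_2^2\le C\mu^{2/m}\|\nabla f\|_2^2,\qquad\text{and, for $m\ge3$,}\quad\|f\|_{2m/(m-2)}\le C\|\nabla f\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
The first inequality is trivial for $m=s=2$. For $m\ge3$, integrate the bound $|A\cap\{|f|>z\}|\le\min\{|A|,z^{-m}\|f\one_A\|_{m,s}^m\}$ against $2z\,dz$.
The second holds because $z\mapsto z^{s/m}$ is superadditive.
Functions that vanish on a quarter of $\Omega$ satisfy the Sobolev--Poincar\'e inequality $\|f\|_{mq/(m-q)}\le C_q\|\nabla f\|_q$ for $1\le q<m$.
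The choice $q=2m/(m+2)$ with H\"older's inequality, and the choice $q=2$, give \eqref{eq:FK}.
\end{proof}

We use the Marcinkiewicz theorem in the following form \cite[Theorem 1.3.2]{Gra}.
Let a linear operator have norm $B_0$ on $L^1$ and norm $B_1$ from $L^{r_1}$ to $L^{r_1,\infty}$, where $1<r_1<\infty$. If $1/r=1-\vartheta+\vartheta/r_1$ with $0<\vartheta<1$, then its norm on $L^r$ is at most
\begin{equation}\label{eq:marc}
2\Big(\frac r{r-1}+\frac r{r_1-r}\Big)^{1/r}B_0^{1-\vartheta}B_1^{\vartheta}.
\end{equation}
For such $r$ we also have $\|f\|_r\le C\frac{r_1}{r_1-r}\|f\|_{r_1,\infty}$.

\subsection{Input-to-state stability}
The comparison classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning \cite{DM}.

\begin{definition}
Consider a system with state $\Phi$, and let $D$ be the size of its input, measured by suprema over time of given spatial norms.
The system is \emph{ISS in $X$} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, the same for all trajectories, such that
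\[
\|\Phi(t)\|_X\le\beta(\|\Phi_0\|_X,t)+\gamma(D)
\]
as long as the trajectory is defined. We call $\gamma$ a \emph{gain}.
The system is \emph{locally ISS} if this holds whenever $\|\Phi_0\|_X$ and $D$ are below some positive threshold.
\end{definition}

\begin{lemma}\label{lem:iss}
Let $\Lambda\ge1$ be continuous and nondecreasing. If all trajectories satisfy
$\|\Phi(t)\|_X\le\Lambda(D)e^{-t/\Lambda(D)}\|\Phi_0\|_X+\Lambda(D)D$,
then the system is ISS in $X$ with gain $2D\Lambda(D)$.
\end{lemma}
\begin{proof}
Put $\beta(z,t)=z\Lambda(z)e^{-t/\Lambda(z)}$. The first term is at most $\beta(\|\Phi_0\|_X,t)$ if $D\le\|\Phi_0\|_X$, and at most $D\Lambda(D)$ otherwise.
\end{proof}

\subsection{Linear parabolic equations}
Let $\alpha$ be bounded and measurable with $\alpha\ge a>0$, and consider
\begin{equation}\label{eq:lin}
\partial_t\Phi=\nabla\cdot\mathcal J,\qquad \mathcal J=\alpha\nabla\Phi+b\Phi+F,\qquad \boldsymbol n\cdot\mathcal J=0\ \text{ on }\partial\Omega .
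\end{equation}
A weak solution on $[0,T)$ has $\Phi\in L^2(0,t;H^1)$ and $\mathcal J\in L^2(\Omega\times(0,t))$ for all $t<T$, and satisfies $\langle\partial_t\Phi,\varphi\rangle=-\int\mathcal J\cdot\nabla\varphi$ for $\varphi\in H^1(\Omega)$.
It is continuous in time with values in $L^2$. If $g'$ is Lipschitz and piecewise $C^1$, then $\int g(\Phi)$ is absolutely continuous and
\begin{equation}\label{eq:chain}
\frac d{dt}\int_\Omega g(\Phi)=-\int_\Omega g''(\Phi)\nabla\Phi\cdot\mathcal J .
\end{equation}

For bounded $b$ we use the following standard facts \cite[Ch.~VI]{Lie}.
Weak solutions exist and are unique for $\Phi_0,F\in L^2$. They are bounded on finite time intervals if $\Phi_0$ and $F$ are bounded.
The solution operator $P(t,t')$ for $F=0$ preserves nonnegativity and integrals, so it extends to a contraction of $L^1$.
For fixed $t$ and $\varphi\in L^\infty$, the function $w(\tau)=P(t,t-\tau)^*\varphi$ solves the Neumann problem for
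\begin{equation}\label{eq:adj}
\partial_\tau w=\nabla\cdot(\alpha\nabla w)-b\cdot\nabla w,\qquad w(0)=\varphi,
\end{equation}
with coefficients evaluated at time $t-\tau$. This evolution preserves order and constants, and
\begin{equation}\label{eq:dual}
\int_\Omega\Phi(t)\varphi=\int_\Omega\Phi_0\,w(t)-\int_0^t\!\!\int_\Omega F(t-\tau)\cdot\nabla w(\tau)\,dx\,d\tau .
\end{equation}
Outside $[0,T)$ we set $\alpha=a$ and $b=0$, so that $w$ is defined for all $\tau\ge0$.

\section{Problem Formulation}\label{sec:problem}
We adopt the model of \cite{ZL}. Each robot obeys $dX_i=v(X_i,t)dt+\sqrt{2\sigma(X_i,t)}\,dB_i$ and is reflected at $\partial\Omega$. The swarm density $p$ and the reference density $\pr$ are weak solutions of
\begin{equation}\label{eq:FP}
\partial_tp=\nabla\cdot(\nabla(\sigma p)-vp),\qquad \partial_t\pr=-\nabla\cdot(\vr\pr),
\end{equation}
both with zero flux through $\partial\Omega$. Given a positive, weakly differentiable estimate $\hat p$, the tracking law of \cite{ZL} is
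\begin{equation}\label{eq:law}
v=-\frac{\alpha\nabla(\hat p-\pr)-\nabla(\sigma\hat p)-\vr\pr}{\hat p}.
\end{equation}

\begin{assumption}\label{ass}
The functions $\alpha,\sigma,\pr,\nabla\pr$ and $\vr\pr$ are bounded on $\Omega\times(0,\infty)$. Moreover $\alpha\ge a>0$, and $\sigma\ge0$ is Lipschitz in $x$.
\end{assumption}

A \emph{trajectory} is a pair $p,\hat p>0$ that satisfies \eqref{eq:FP} and \eqref{eq:law} on some interval $[0,T)$, $T\le\infty$, where $p(0)$ is a bounded probability density. No constant below depends on the bound for $p(0)$.
Let $\Phi=p-\pr$, $\epsilon=\hat p/p-1$ and $G=\alpha\nabla\pr+\vr\pr$. By \eqref{eq:u} and \eqref{eq:law},
\begin{equation}\label{eq:flux}
\nabla(\sigma p)-vp=\alpha\nabla p+(\alpha-\sigma)u_1p-(1-u_2)G .
\end{equation}
We measure the estimation error by
\[
D_1=\sup_{t<T}\|u_1(t)\|_{m,s},\qquad D_2=\sup_{t<T}\|u_2(t)\|_2,\qquad D=D_1+D_2 .
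\]
If $D<\infty$, then \eqref{eq:flux} shows that $\Phi$ is a weak solution of \eqref{eq:lin} with $\int\Phi=0$ and
\begin{equation}\label{eq:bF}
b=(\alpha-\sigma)u_1,\qquad F=b\pr+u_2G,\qquad \sup_t\|b\|_{m,s}\le CD_1,\qquad\sup_t\|F\|_2\le CD .
\end{equation}

\begin{problem}
Determine in which norms the tracking error $\Phi$ is ISS, with no a priori bound on $p$, and how fast the gain has to grow.
\end{problem}

\section{Main results}\label{sec:main}
In the first two subsections $b$ is bounded and $\sup_t\|b(t)\|_{m,s}\le M$ with $M\ge1$. The estimates do not involve $\|b\|_\infty$.
The letter $K$ stands for a quantity of the form $\exp(CM^s)$, which may change from line to line.

\subsection{A Lyapunov functional over density levels}
We first show that the drift cannot stop a fixed fraction of the swarm from spreading out.
The idea is to cut the density into dyadic layers. The layers are disjoint, so the drift can be strong on only a limited number of them at any instant.

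For $z\ge0$ let $\Theta(z)=\min\{(z-1)_+,1\}$ and $h(z)=\int_0^z(1-\Theta)$.
Thus $h$ is concave and nondecreasing. It equals $z$ on $[0,1]$, $z-\frac12(z-1)^2$ on $[1,2]$, and $\frac32$ on $[2,\infty)$. Checking these three intervals gives
\begin{equation}\label{eq:h}
0\le2h(z/2)-h(z)\le\tfrac32\Theta(z)^2 .
\end{equation}
Let $f(t)=P(t,0)f_0$ for a bounded probability density $f_0$. Given $\lambda>0$, put $\lambda_k=2^k\lambda$ for $k\ge0$, and
\[
y_k=\int_\Omega h(f/\lambda_k),\quad O_k=\lambda_ky_k,\quad \mu_k=|\{f>\lambda_k\}|,\quad \Theta_k=\Theta(f/\lambda_k),\qquad V=\sum_{k\ge0}y_k^{2/m}.
\]
Then
\begin{equation}\label{eq:y}
\mu_k\le y_k\le\min\{\lambda_k^{-1},\tfrac32|\Omega|\},\qquad 0<y_k\le2y_{k+1},\qquad O_k\uparrow1\ \text{ as }k\to\infty .
\end{equation}
On a finite time interval $f$ is bounded, so $y_k\equiv\lambda_k^{-1}$ for large $k$. Hence $V$ is absolutely continuous.

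\begin{lemma}[Lyapunov inequality]\label{lem:V}
Let $j=j(t)$ be the least index with $\mu_j\le\frac34|\Omega|$. For almost every $t$,
\begin{equation}\label{eq:V}
\dot V\ge c\log(1/O_j)-CM^s-CM^2(j+1)^{1-2/s}.
\end{equation}
\end{lemma}
\begin{proof}
Let $A_k=\{\lambda_k<f<2\lambda_k\}$ and $M_k=\|b\one_{A_k}\|_{m,s}$. By \eqref{eq:lorentz}, $\sum_kM_k^s\le M^s$.
Since $\nabla\Theta_k=0$ almost everywhere outside $A_k$, \eqref{eq:chain} gives
\[
\dot y_k=\int_{A_k}\nabla\Theta_k\cdot\Big(\alpha\nabla\Theta_k+b\frac f{\lambda_k}\Big)\ge\frac a2\|\nabla\Theta_k\|_2^2-\frac2a\int_{A_k}|b|^2 .
\]
Put $e_k=y_k^{2/m-1}\|\nabla\Theta_k\|_2^2$ and $x_k=(\mu_k/y_k)^{1-2/m}\le1$, with $x_k=1$ if $m=2$. Using \eqref{eq:lorentz} and $|A_k|\le\mu_k$, we get
\begin{equation}\label{eq:V1}
\dot V\ge c_1\sum_ke_k-C_1\sum_kM_k^2x_k .
\end{equation}
For $k\ge j$ we may apply \eqref{eq:FK} to $\Theta_k$. Together with $\mu_k\le y_k$ and \eqref{eq:h}, this yields
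\[
e_k\ge c\frac{\|\Theta_k\|_2^2}{y_k}\ge c\frac{O_{k+1}-O_k}{O_k}\ge c\log\frac{O_{k+1}}{O_k}.
\]
The sum telescopes, so $\sum_ke_k\ge c\log(1/O_j)$.

It remains to bound the last sum in \eqref{eq:V1}, using at most half of the first.
If $m=s=2$, it is at most $M^2$. Let $m\ge3$.
By H\"older's inequality, the indices $k\le j$ contribute at most $M^2(j+1)^{1-2/s}$.
For $k>j$ we have $\Theta_{k-1}=1$ on $\{f>\lambda_k\}$, so the second inequality in \eqref{eq:FK} gives $\|\nabla\Theta_{k-1}\|_2^2\ge c\mu_k^{1-2/m}$.
As $y_{k-1}\le2y_k$, it follows that $e_{k-1}\ge cx_k$.
Hence, for a small constant $c_2$, the terms with $k>j$ and $M_k\le c_2$ are absorbed by $\frac{c_1}2\sum_ke_k$.
The remaining terms contribute at most $\sum_{M_k>c_2}M_k^2\le c_2^{2-s}M^s$.
\end{proof}

\begin{lemma}[Spreading and mixing]\label{lem:mix}
Let $\tau_*=(|\Omega|/2)^{2/m}$. There are a constant $T_0$, independent of $M$, and a number $\kappa=\exp(-CM^s)\le\frac12$ such that, for all $t$:
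\begin{enumerate}
\item[(i)] if $0<\tau\le\tau_*$ and $|E|\le\kappa\tau^{m/2}$, then $P(t+\tau,t)^*\one_E\le1-\kappa$;
\item[(ii)] if $g\in L^1$ and $\int g=0$, then $\|P(t+T_0,t)g\|_1\le(1-\kappa)\|g\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $t=0$. Let $N=N_0M^s$, where $N_0\ge1$ is a large constant.

(i) Choose $\lambda=e^{-N}\tau^{-m/2}$.
Whenever $V\le\tau$, we have $\mu_0\le y_0\le\tau^{m/2}\le|\Omega|/2$, so $j=0$ and $O_0\le e^{-N}$.
At almost all such times, \eqref{eq:V} gives $\dot V\ge cN-CM^s\ge1$. Since $V(0)\ge0$, it follows that $V(\tau)\ge\tau$.

We now work at time $\tau$. For any $n$ we have $y_k\le O_n/\lambda_k$ if $k\le n$, and $y_k\le1/\lambda_k$ if $k>n$. With $C_m=(1-2^{-2/m})^{-1}$, this gives
\[
\tau\le V\le C_m(O_n/\lambda)^{2/m}+C_m\lambda_n^{-2/m}.
\]
Let $n$ be the least index for which the last term is at most $\tau/2$. Then $n\ge1$, $\lambda_n\le C\tau^{-m/2}$ and $O_n\ge ce^{-N}$.
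Since $h(z)\le\min\{z,\frac32\}$,
\[
\int_{\Omega\setminus E}f(\tau)\ge O_n-\tfrac32\lambda_n|E|\ge ce^{-N}-C\kappa\ge\kappa,
\]
provided that $\kappa e^N$ is below a small constant. Thus $\int f_0\,P(\tau,0)^*\one_E\le1-\kappa$ for every bounded density $f_0$, which is (i).

(ii) Choose $\lambda=e^{-N}/|\Omega|$. By \eqref{eq:y}, at all times $0\le V\le CN$, $j+1\le CN$ and $O_0\le\frac32e^{-N}$.
The first term on the right of \eqref{eq:V} is always nonnegative, and it is at least $c_3N$ when $j=0$.
The two subtracted terms total at most $CN(N_0^{-1}+N_0^{-2/s})$. For large $N_0$ we therefore have
\[
\dot V\ge c_3N\big(\one_{\{j=0\}}-\tfrac14\big).
\]
By integration, the set of times in $[0,T_0]$ with $j=0$ has measure at most $T_0/4+C$. We fix $T_0$ so that this is less than $T_0/2$.

Given two solutions $f,\tilde f$ starting from bounded densities, there is then a time in $[0,T_0]$ at which both $\{f>\lambda\}$ and $\{\tilde f>\lambda\}$ have measure greater than $\frac34|\Omega|$.
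At that time $\int\min\{f,\tilde f\}\ge\lambda|\Omega|/2$, so $\|f-\tilde f\|_1\le2(1-e^{-N}/2)$. By $L^1$ contraction this bound persists until $T_0$.
For bounded $g\neq0$, apply it to the initial densities $2g_\pm/\|g\|_1$. The general case follows by density.
\end{proof}

\subsection{Estimates for the adjoint system}
Next we iterate Lemma~\ref{lem:mix} over spatial scales. Let $w$ be a bounded solution of \eqref{eq:adj}, and let $Y=\|w\|_2^2$. By \eqref{eq:lorentz} and Jensen's inequality,
\[
\int_\Omega|b|^2w^2=\int_0^{\|w\|_\infty^2}\!\!\int_{\{w^2>z\}}|b|^2\,dx\,dz\le CM^2\|w\|_\infty^{4/m}Y^{1-2/m}.
\]
Testing \eqref{eq:adj} with $w$ therefore gives
\begin{equation}\label{eq:energy}
\frac{dY}{d\tau}+a\|\nabla w\|_2^2\le CM^2\|w\|_\infty^{4/m}Y^{1-2/m}.
\end{equation}
Since $\|w\|_\infty$ is nonincreasing, we obtain for $\tau<\tau'$
\begin{align}
Y(\tau')^{2/m}&\le Y(\tau)^{2/m}+C_2M^2\|w(\tau)\|_\infty^{4/m}(\tau'-\tau),\label{eq:Y}\\
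\int_\tau^{\tau'}\|\nabla w\|_2^2&\le C\big(1+M^2(\tau'-\tau)\big)\big(\osc w(\tau)\big)^2 .\label{eq:grad}
\end{align}
Here $\osc w=\sup w-\inf w$, and \eqref{eq:grad} comes from applying \eqref{eq:energy} to the solution $w-\inf w(\tau)$.

\begin{lemma}\label{lem:adj}
There is an exponent $Q\in[2m,K]$ such that, for every measurable $E\subset\Omega$, the solution of \eqref{eq:adj} with $\varphi=\one_E$ satisfies
\[
\sup_{\tau\ge0}\|w(\tau)\|_Q\le K|E|^{1/Q},\qquad\int_0^\infty\|\nabla w(\tau)\|_2\,d\tau\le K|E|^{1/Q}.
\]
\end{lemma}
\begin{proof}
Assume $|E|>0$, and define
\[
S_n=(1-\kappa/2)^n,\qquad R=4\big(1+C_2M^2(4/\kappa)^{2/m}\big)^{m/2},\qquad\Delta_n=(4R^n|E|/\kappa)^{2/m}.
\]
Put $\tau_0=0$ and $\tau_{n+1}=\tau_n+\Delta_n$. As $R\ge4$, we have $\tau_{n+1}\le C\Delta_n$. Let $n_*$ be the least index with $\Delta_{n_*}>\tau_*$. We claim that
\begin{equation}\label{eq:ind}
0\le w(\tau_n)\le S_n,\qquad Y(\tau_n)\le S_n^2R^n|E|\qquad(0\le n\le n_*).
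\end{equation}
This is clear for $n=0$. Suppose it holds for some $n<n_*$.
By Chebyshev's inequality, $E_n=\{w(\tau_n)>S_n/2\}$ has measure at most $4R^n|E|=\kappa\Delta_n^{m/2}$.
Since $w(\tau_n)\le\frac12S_n(1+\one_{E_n})$, Lemma~\ref{lem:mix}(i) gives $w(\tau_{n+1})\le S_{n+1}$.
Moreover, \eqref{eq:Y} gives
\begin{equation}\label{eq:Yn}
Y(\tau)\le\tfrac14S_n^2R^{n+1}|E|\le S_{n+1}^2R^{n+1}|E|\qquad(\tau_n\le\tau\le\tau_{n+1}),
\end{equation}
which completes the induction.

Set $Q=\max\{2m,2\kappa^{-1}\log R\}$. Then $Q\le K$, $R\le K$ and $S_n^Q\le R^{-n}=4|E|/(\kappa\Delta_n^{m/2})$.
If $n<n_*$ and $\tau_n\le\tau\le\tau_{n+1}$, then \eqref{eq:ind} and \eqref{eq:Yn} give
\[
\|w(\tau)\|_Q^Q\le S_n^{Q-2}Y(\tau)\le R|E|,\qquad\|w(\tau)\|_\infty^Q\le K|E|\tau^{-m/2}.
\]
If $\tau\ge\tau_{n_*}$, then $\|w(\tau)\|_\infty^Q\le S_{n_*}^Q\le K|E|$. This proves the first assertion. Since $Q\ge2m$, it also shows that
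\[
\osc w(\tau)\le\|w(\tau)\|_\infty\le K\tau^{-1/4}|E|^{1/Q}\qquad(0<\tau\le1).
\]
By \eqref{eq:grad} and the Cauchy--Schwarz inequality, $\int_\tau^{2\tau}\|\nabla w\|_2\le K\tau^{1/4}|E|^{1/Q}$ for $\tau\le1$. Summing over $\tau=2^{-i}$, $i\ge1$, bounds the integral over $(0,1)$.

For later times, note that $\frac12\osc w=\sup\{\int gw:\int g=0,\ \|g\|_1\le1\}$. Hence Lemma~\ref{lem:mix}(ii) gives $\osc w(\tau+T_0)\le(1-\kappa)\osc w(\tau)$. Using \eqref{eq:grad} on unit intervals,
\[
\int_1^\infty\|\nabla w\|_2\le CM\sum_{i\ge1}\osc w(i)\le CM\kappa^{-1}\osc w(1)\le K|E|^{1/Q}.\qedhere
\]
\end{proof}

\subsection{Robustness to errors of arbitrary size}
We can now return to the closed loop.

\begin{theorem}[ISS]\label{thm:main}
Let \eqref{eq:ms} and Assumption~\ref{ass} hold. There is a constant $C_0$ such that every trajectory with $D<\infty$ satisfies
\begin{equation}\label{eq:main}
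\|\Phi(t)\|_X\le\Lambda e^{-t/\Lambda}\|\Phi_0\|_X+\Lambda D,\qquad\Lambda=\exp\big(C_0(1+D_1^s)\big),
\end{equation}
for $X=\LL$, and for $X=L^r$ with $1\le r\le1+1/\Lambda$.
In particular, $\Phi$ is ISS in $\LL$ with respect to $\|u_1\|_{m,s}$ and $\|u_2\|_2$, with gain $\gamma(D)=2D\exp(C_0(1+D^s))$.
\end{theorem}
\begin{proof}
Consider any weak solution of \eqref{eq:lin} with $\sup_t\|b\|_{m,s}\le M$, $M\ge1$, and with $\Phi_0$ bounded and of mean zero. Let $r_0=2Q/(2Q-1)$, so that $r_0\ge1+1/K$. We show that
\begin{equation}\label{eq:linest}
\|\Phi(t)\|_X\le Ke^{-t/K}\|\Phi_0\|_X+K\sup\|F\|_2
\end{equation}
for $X=\LL$ and for $X=L^r$, $1\le r\le r_0$. The theorem then follows from \eqref{eq:bF} and Lemma~\ref{lem:iss}.

\emph{Step 1: the forced response.}
Suppose first that $b$ is bounded. Write $\Phi(t)=P(t,0)\Phi_0+\Psi(t)$, and let $Q'=Q/(Q-1)$. By \eqref{eq:dual} and Lemma~\ref{lem:adj},
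\[
\Big|\int_E\Psi(t)\Big|\le K|E|^{1/Q}\sup\|F\|_2,\qquad\Big|\int_EP(t,0)g\Big|\le K|E|^{1/Q}\|g\|_{Q'} .
\]
Take for $E$ the sets where the integrand is above $z$ or below $-z$. This gives
\begin{equation}\label{eq:weak}
\|\Psi(t)\|_{Q',\infty}\le K\sup\|F\|_2,\qquad\|P(t,0)g\|_{Q',\infty}\le K\|g\|_{Q'} .
\end{equation}
We have $Q'/(Q'-r_0)=2Q-1$ and $r_0/(r_0-1)=2Q$, and both are at most $K$. Hence $\|\Psi(t)\|_X\le K\|\Psi(t)\|_{r_0}\le K\sup\|F\|_2$ for each of the spaces $X$.

\emph{Step 2: the free response.}
Let $\mathcal P_tg=P(t,0)(g-|\Omega|^{-1}\int g)$. By Lemma~\ref{lem:mix}(ii), its norm on $L^1$ is at most $4e^{-\kappa t/T_0}$.
By \eqref{eq:weak} and \eqref{eq:marc} with $r_1=Q'$ and $\vartheta=\frac12$, its norm on $L^{r_0}$ is at most $Ke^{-\kappa t/(2T_0)}$.
By the Riesz--Thorin theorem, its norm on every $L^r$, $1\le r\le r_0$, is at most $B:=Ke^{-t/K}$.
Consequently $\int_E|\mathcal P_t\one_A|\le B\min\{|A|,|A|^{1/r_0}|E|^{1/(2Q)}\}$, and
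\[
\|\mathcal P_t\one_A\|_{\LL}\le B|A|\Big(2Q+\log\frac{|\Omega|}{|A|}\Big)\le2QB\|\one_A\|_{\LL}.
\]
Writing $\Phi_0=\int_0^\infty(\one_{\{\Phi_0>z\}}-\one_{\{\Phi_0<-z\}})dz$ and using \eqref{eq:cake}, we get $\|\mathcal P_t\Phi_0\|_{\LL}\le4QB\|\Phi_0\|_{\LL}$. This proves \eqref{eq:linest} for bounded $b$.

\emph{Step 3: unbounded coefficients.}
Let $b_n=b\one_{\{|b|\le n\}}$ and $F_n=F\one_{\{|F|\le n\}}$, and let $\Phi_n$ be the corresponding solution with initial value $\Phi_0$.
Then $\Phi-\Phi_n$ solves \eqref{eq:lin} with drift $b_n$, zero initial value, and forcing $(b-b_n)\Phi+F-F_n$.
This forcing tends to zero in $L^2(\Omega\times(0,t))$, because $b\Phi=\mathcal J-\alpha\nabla\Phi-F$ belongs to that space.
By \eqref{eq:dual} and \eqref{eq:grad} with $|\varphi|\le1$, we get $\Phi_n(t)\to\Phi(t)$ in $L^1$.
The norms in question are lower semicontinuous under $L^1$ convergence, so \eqref{eq:linest} passes to the limit.
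\end{proof}

Thus errors of bounded critical size, however large and however fast they vary, cannot drive a fixed fraction of the swarm into arbitrarily small sets.

\begin{remark}
For $m=2$, Theorem~\ref{thm:main} recovers the conclusion of \cite[Theorem 2]{ZL} under the density bound used there. Indeed, $\|\Phi\|_2^2\le\|\Phi\|_\infty\|\Phi\|_{\LL}$ and $\|\Phi_0\|_{\LL}\le C\|\Phi_0\|_2$.
\end{remark}

\subsection{Robustness in $L^2$}
We now examine the state norm of \cite{ZL}, again without a density bound.
Part (a) for $m\ge3$ and part (b) below rest on the usual energy method. The planar case of (a) needs another argument, since $H^1$ does not embed in $L^\infty$.

\begin{theorem}[Estimates in $L^2$]\label{thm:L2}
Let $s=m\ge2$ and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] There is $D_*>0$ such that every trajectory with $D_1\le D_*$ satisfies $\|\Phi(t)\|_2\le Ce^{-ct}\|\Phi_0\|_2+CD$.
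\item[(b)] If $m<q\le\infty$, then $\Phi$ is ISS in $L^2$ with respect to $\|u_1\|_q$ and $\|u_2\|_2$.
\item[(c)] If $m=2$ and $C_0$ in \eqref{eq:main} is large enough, then every trajectory with $D<\infty$ satisfies, for $t+1<T$,
\[
\exp\int_t^{t+1}\log\|\Phi(t')\|_2\,dt'\le\Lambda^2e^{-t/\Lambda}\|\Phi_0\|_1+\Lambda^2D .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:chain},
\begin{equation}\label{eq:L2}
\frac12\frac d{dt}\|\Phi\|_2^2\le-a\|\nabla\Phi\|_2^2+(\|b\Phi\|_2+\|F\|_2)\|\nabla\Phi\|_2 .
\end{equation}

\emph{Part (a), $m\ge3$.}
Since $\int\Phi=0$, the H\"older and Sobolev--Poincar\'e inequalities give $\|b\Phi\|_2\le CD_1\|\nabla\Phi\|_2$. For small $D_*$, \eqref{eq:L2} yields $\frac d{dt}\|\Phi\|_2^2\le-c\|\Phi\|_2^2+CD^2$, which proves the claim.

\emph{Part (a), $m=2$.}
By Step 3 above, we may assume that $b$ and $F$ are bounded. We claim that if $\sup\|b\|_2$ is below a small constant, then every solution of \eqref{eq:lin} with bounded mean-zero $\Phi_0$ satisfies
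\begin{equation}\label{eq:L3}
\|\Phi(t)\|_{3,\infty}\le C(\|\Phi_0\|_3+\sup\|F\|_2).
\end{equation}
Let $\lambda=C_3(\|\Phi_0\|_3+\sup\|F\|_2)$, which we may assume positive. Define $\lambda_k,\mu_k,\Theta_k$ as before with $|\Phi|$ in place of $f$, and put
\[
g(z)=|z|-h(|z|),\qquad W_k=\lambda_k\int_\Omega g(\Phi/\lambda_k),\qquad B_k=4^{-k-1}\lambda|\Omega| .
\]
We show that $W_k<B_k$ for all $k\ge0$ and all times, if $C_3$ is large.
For $k=0$ this follows from $W_0\le\|\Phi\|_1$ and \eqref{eq:linest} with $M=1$.
At time zero it follows from $W_k\le\lambda_k^{-2}\|\Phi_0\|_3^3$.
On a finite time interval only finitely many $W_k$ are nonzero. So if the assertion fails, there is a first time $t^*>0$ at which $W_k=B_k$ for some $k\ge1$.

On a short interval ending at $t^*$ we have $W_{k-1}\le4B_k$, $W_k\ge B_k/2$ and $W_{k+1}\le B_k/4$.
Using $g(z)\ge\frac12$ for $|z|\ge2$, and then \eqref{eq:h}, we obtain
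\begin{equation}\label{eq:mu}
\mu_k\le\frac{4W_{k-1}}{\lambda_k}\le\frac{16B_k}{\lambda_k}=4\cdot8^{-k}|\Omega|\le\frac{|\Omega|}2,\qquad
\|\Theta_k\|_2^2\ge\frac{2(W_k-W_{k+1})}{3\lambda_k}\ge\frac{B_k}{6\lambda_k}.
\end{equation}
By \eqref{eq:FK} with $m=2$, it follows that $\|\nabla\Theta_k\|_2\ge c_4$, where $c_4>0$ depends only on $\Omega$. On the other hand, \eqref{eq:chain} gives
\[
\dot W_k\le-\lambda_k\|\nabla\Theta_k\|_2\big(a\|\nabla\Theta_k\|_2-2\|b\|_2-\|F\|_2/\lambda\big).
\]
This is nonpositive once $2\sup\|b\|_2+1/C_3\le ac_4$, so $W_k$ cannot rise to $B_k$ at $t^*$.
The contradiction shows that the bound on $\mu_k$ in \eqref{eq:mu} holds for all $k\ge1$ and all times, which gives \eqref{eq:L3}.

Taking $\Phi_0=0$ in \eqref{eq:L3} gives $\|\Psi(t)\|_2\le C\sup\|F\|_2$.
Taking $F=0$ shows that $\mathcal P_t$ maps $L^3$ to $L^{3,\infty}$ with norm at most $C$.
Its norm on $L^1$ is at most $Ce^{-ct}$, so by \eqref{eq:marc} a bound of the same form holds on $L^2$. This proves (a).

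\emph{Part (b).}
Let $\tilde D=\sup\|u_1\|_q+D_2$, so that $D\le C\tilde D$.
The embedding $H^1\subset L^{2q/(q-2)}$ is compact. By H\"older's inequality, Ehrling's lemma and Poincar\'e's inequality,
\[
\|b\Phi\|_2\le C\tilde D\|\Phi\|_{2q/(q-2)}\le\tfrac a2\|\nabla\Phi\|_2+\Gamma(\tilde D)\|\Phi\|_1
\]
for a continuous nondecreasing function $\Gamma$, which also depends on $q$.
Then \eqref{eq:L2} gives $\frac d{dt}\|\Phi\|_2^2\le-c\|\Phi\|_2^2+C\Gamma(\tilde D)^2\|\Phi\|_1^2+C\tilde D^2$.
Inserting \eqref{eq:main} with $X=L^1$ and integrating, we obtain the hypothesis of Lemma~\ref{lem:iss} for $X=L^2$ and input size $\tilde D$.

\emph{Part (c).}
Let $\lambda=\Lambda e^{-t/\Lambda}\|\Phi_0\|_1+\Lambda D$, which we may assume positive. On $[t,t+1]$ we have $\|\Phi\|_1\le\lambda$ and $\|F\|_2\le C\lambda$.
Put $\omega=\log(1+|\Phi|/\lambda)$ and $g(z)=|z|-\log(1+|z|)$. By \eqref{eq:chain},
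\[
\frac d{dt'}\int_\Omega g(\Phi/\lambda)\le-\frac a2\|\nabla\omega\|_2^2+C(1+D_1^2).
\]
Both $\int g(\Phi/\lambda)$ and $\|\omega\|_2^2$ lie between $0$ and $\|\Phi\|_1/\lambda\le1$. Hence $\int_t^{t+1}\|\omega\|_{H^1}^2\le C(1+D_1^2)$.
Trudinger's inequality \cite{Tru} states that $\int_\Omega\exp(c\,\omega^2/\|\omega\|_{H^1}^2)\le C$. With Young's inequality it gives
\[
\|\Phi\|_2^2\le\lambda^2\int_\Omega e^{2\omega}\le C\lambda^2\exp(C\|\omega\|_{H^1}^2).
\]
Taking logarithms and integrating over $[t,t+1]$ proves (c).
\end{proof}

In the plane, then, the $L^2$ estimate of \cite{ZL} holds without a density bound when $u_1$ is small in $L^2$. For errors of any size, an estimate of the same type holds in geometric mean over unit time windows.

\section{Example studies}\label{sec:examples}
This section tests the preceding results against explicit estimation errors.
The estimator under-reports the density in a shrinking ball, and the controller reacts by sending robots into that ball.

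\begin{theorem}[Sharpness]\label{thm:sharp}
Let \eqref{eq:ms} hold, let $\alpha>\sigma>0$ be constants, and let $\pr=1/|\Omega|$ and $\vr=0$. For each $\delta>0$ there are trajectories on a finite interval $[0,T)$, with $\Phi_0=0$, smooth $\epsilon$, $\int\hat p=1$ and $D_2\le\delta$, of the following two kinds.
\begin{enumerate}
\item[(a)] For every sufficiently large $d$, there is one with $D_1\le d$ such that
\[
\sup_{t<T}\|\Phi(t)\|_{\LL}\ge e^{cd^s},\qquad\lim_{t\to T}\|\Phi(t)\|_r=\infty\quad\text{for all }r\ge1+e^{-cd^s}.
\]
\item[(b)] For every $1\le q<m$, there is one with $\sup_t\|u_1\|_q\le\delta$ and $\sup_t\|u_1\|_{m,\infty}\le C$ such that $\|\Phi(t)\|_{\LL}\to\infty$ as $t\to T$.
\end{enumerate}
Here $c$ and $C$ depend only on $\Omega,m,s,\alpha,\sigma$.
\end{theorem}
\begin{proof}
\emph{Step 1: the construction.}
Rescale time so that $\alpha=1$, and put $\eta=1-\sigma\in(0,1)$. Assume $0\in\Omega$, and write $\mathbb B_\rho$ for the ball of radius $\rho$ about $0$.
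Let $J=2(m+3)$ and $\xi=m\eta/(4J)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
Take $\theta_0\in[0,\frac14]$, and take $\rho_0\in(0,\frac14]$ so small that $\rho_0^\xi\le\frac14$ and $\overline{\mathbb B}_{2\sqrt{\rho_0}}\subset\Omega$.
The constants below do not depend on $\theta_0$ or $\rho_0$. For $t<T=\rho_0^2$, define
\[
\rho=\sqrt{T-t},\qquad\theta=\theta_0+\rho^\xi\le\tfrac12,\qquad\ell=\theta\rho,\qquad
U(x,t)=-J\int_{|x|}^\infty\frac{z\,\chi(z/\rho)}{z^2+\ell^2}\,dz .
\]
The function $U$ is smooth and vanishes outside $\mathbb B_{2\rho}$, and $0\le-U\le J\log(3/\theta)$.
Let $p$ solve $\partial_tp=\nabla\cdot(\nabla p+p\nabla U)$ with zero flux and $p(0)=1/|\Omega|$. It is positive by the maximum principle. Set
\[
Z(t)=\int_\Omega pe^{U/\eta},\qquad1+\epsilon=e^{U/\eta}/Z,\qquad\hat p=p(1+\epsilon).
\]
Then $\int\hat p=1$, $u_1=\nabla U/\eta$ and $G=0$. By \eqref{eq:flux}, the pair $(p,\hat p)$ is a trajectory. The error $\epsilon$ is smooth because $p$ is smooth in the interior of $\Omega$.

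\emph{Step 2: the size of the error.}
We have $|u_1|\le C\one_{\mathbb B_{2\rho}}/\max\{|x|,\ell\}$.
So $|\{|u_1|>z\}|\le C\min\{\rho^m,z^{-m}\}$, and this set is empty for $z>C/\ell$. Therefore
\begin{equation}\label{eq:size}
\|u_1\|_{m,s}^s\le C_4\log(1/\theta),\qquad\|u_1\|_{m,\infty}\le C,\qquad\|u_1\|_q\le C_q\rho_0^{m/q-1}\quad(q<m).
\end{equation}
Let $\zeta_0=\chi(|x|/\sqrt{\rho_0})$, which equals $1$ on the support of $U$. Then $\frac d{dt}\int p\zeta_0=\int p\Delta\zeta_0\le C/\rho_0$, and hence
\[
0\le1-Z\le\int_\Omega p\zeta_0\le C\rho_0^{m/2}+CT/\rho_0\le C\rho_0 .
\]
Now $u_2=1-Ze^{-U/\eta}$ equals $1-Z$ outside $\mathbb B_{2\rho}$. Inside this ball, $\theta\ge\rho^\xi$ gives $|u_2|\le C\rho^{-J\xi/\eta}=C\rho^{-m/4}$.
Thus $D_2\le C\rho_0+C\rho_0^{m/4}$, which is at most $\delta$ for small $\rho_0$.

\emph{Step 3: the trapped mass.}
Let $\mathcal L=\partial_t+\Delta-\nabla U\cdot\nabla$ and $\psi=|x|^4/\rho^4$. In $\mathbb B_\rho$,
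\[
\mathcal L\psi=\frac{|x|^2}{\rho^4}\Big(\frac{2|x|^2}{\rho^2}+4(m+2)-\frac{4J|x|^2}{|x|^2+\ell^2}\Big).
\]
For $\ell\le|x|\le\rho$, the bracket is at most $4m+10-2J<0$.
For $|x|\le\ell$, we have $\mathcal L\psi\le C\theta^2\rho^{-2}$ and $1-\psi\ge\frac{15}{16}$.
The $C^2$ function $\zeta=(1-\psi)_+^3$ therefore satisfies
\[
\mathcal L\zeta\ge-3(1-\psi)_+^2\mathcal L\psi\ge-C\theta^2\rho^{-2}\zeta .
\]
We have $\frac d{dt}\int p\zeta=\int p\,\mathcal L\zeta$, and initially $\int p\zeta\ge c\rho_0^m$.
Since $dt=-2\rho\,d\rho$, we also have $\int_0^t\theta^2\rho^{-2}\le4\theta_0^2\log(1/\rho(t))+C$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:mass}
\int_{\mathbb B_\rho}p\ge c\rho_0^m\rho^{C_5\theta_0^2}.
\end{equation}
By H\"older's inequality and the definition of the $\LL$ norm, it follows that
\begin{equation}\label{eq:lower}
\|p\|_r\ge c\rho_0^m\rho^{C_5\theta_0^2-m(1-1/r)},\qquad\|p\|_{\LL}\ge c\rho_0^m\rho^{C_5\theta_0^2}\log\frac{\rho_0}\rho .
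\end{equation}
The norms of $\Phi$ differ from those of $p$ by at most a constant.

\emph{Step 4: the choice of parameters.}
For (a), fix $\rho_0$ as in Step 2 and let $\theta_0=\exp(-d^s/C_4)$. Then $D_1\le d$ by \eqref{eq:size}.
If $d$ is large and $r\ge1+\theta_0$, the first exponent of $\rho$ in \eqref{eq:lower} is negative, so $\|\Phi(t)\|_r\to\infty$.
At the time when $\log(1/\rho)=\theta_0^{-2}$, the second bound gives $\|\Phi\|_{\LL}\ge c\rho_0^m\theta_0^{-2}-C\ge\theta_0^{-1}$ for large $d$.

For (b), take $\theta_0=0$ and decrease $\rho_0$ until the last bound in \eqref{eq:size} is at most $\delta$. Then \eqref{eq:lower} gives $\|\Phi(t)\|_{\LL}\to\infty$.
\end{proof}

For this system, Theorems~\ref{thm:main} and~\ref{thm:sharp}(a) match.
Let $\gamma^*(d)$ be the supremum of $\|\Phi(t)\|_{\LL}$ over all times and all trajectories with $\Phi_0=0$ and $D\le d$. Let $r^*(d)$ be the supremum of the exponents $r$ for which these trajectories stay bounded in $L^r$. For large $d$,
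\[
e^{cd^s}\le\gamma^*(d)\le e^{Cd^s},\qquad e^{-Cd^s}\le r^*(d)-1\le e^{-cd^s}.
\]

\begin{remark}
The finite lifetime of the examples is immaterial. Switching $\epsilon$ to zero at a time $t_1<T$ gives a trajectory on $[0,\infty)$ with the same bounds on the disturbances, and $t_1$ can be taken arbitrarily close to $T$.
If $\Omega$ is smooth or a box, then $v$ and $\nabla v$ are bounded on finite time intervals along these trajectories, as \cite{ZL} requires.
Hence \cite[Theorem 2]{ZL}, read with a gain that is independent of the trajectory, fails for every $m\ge2$. For $m\ge3$ it fails even locally, by part (b) with $q=2$.
\end{remark}

\section{Conclusion and discussion}
We showed that, under Assumption~\ref{ass}, the tracking law of \cite{ZL} is globally ISS in $\LL$ for estimation errors of critical integrability, with no a priori bound on the density.
In the worst case the logarithm of the optimal gain grows like $D^s$, which is $D^2$ for planar swarms.
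We also located the threshold $q=m$ for ISS in $L^2$.

The results concern the mean-field model and, as in \cite{ZL}, treat the estimation error as an input.
They do not bound the error of a particular estimator, and the errors in Section~\ref{sec:examples} are designed rather than produced by kernel density estimation.
The best constant in the exponent of the gain, and the Lorentz spaces $L^{2,s}$ with $2<s<\infty$ in the plane, are not treated here.

\end{document}
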